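# A Square-Root Barrier for Student-Teacher Learning from Clean Inputs to Noisy Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher that splits an $s$-sparse linear target in $\mathbb R^d$ into small pieces can teach it to a student with noisy inputs from a number of samples independent of $s$. Hong, Mao, Lin and Chan proved this for a student that copies the teacher feature by feature. Many practical methods instead compare features through a learned linear adapter or through Gram matrices, and so cannot see the basis of the teacher's feature space. We determine how much of the guarantee survives for such students. (1) With pieces of size $g$, the sample complexity is $\Theta(g\log(ed/g)+s/g)$, so the finest decomposition is almost useless. (2) If the student treats input coordinates symmetrically, no linear teacher of any width, depth or conditioning brings it below order $\sqrt{s\log(ed/s)}$. (3) A teacher with overlapping 2-sparse neurons attains this barrier with a polynomial-time student when $\log d\le s\le d^{0.99}$. Disjoint pieces meet a low-degree barrier at $s^{2/3}$. The main tool is a dimension-free bound on the information that a Gram matrix carries about noisy inputs.

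## 1 Introduction

### 1.1 What is basis-free student-teacher learning?

In feature-based student-teacher learning, a student that receives corrupted inputs is trained to reproduce the features that a teacher computes from clean ones. Hong et al. [1] gave a model in which this provably helps. The target is an $s$-sparse linear function on $\mathbb R^d$, and each pooled teacher feature computes $g$ of its terms. Their Theorem 3 shows that a LASSO student comes within a constant factor of the optimal test error from $O(g^2\log d)$ samples, whereas labels alone require $\Omega(s)$. They conclude that a finer decomposition makes a better teacher.

That theorem compares untransformed features. In practice one often inserts a learned linear adapter between the networks, following FitNets [2], or compares similarities between samples [3, 4]. Such a student behaves identically if the teacher's features are rotated. We call it *basis-free*.

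We ask: *Can the guarantee of [1] be extended to basis-free students? If not, what is the best that any teacher can do for them?*

> - A basis-free student is **harmed by a decomposition that is too fine**. The best piece size is about $\sqrt s$.
> - **No linear teacher** lets it learn from much fewer than $\sqrt s$ samples.
> - **Overlapping** pieces reach this limit in polynomial time. Disjoint pieces appear not to.

| Teacher | Direct access to features | Basis-free | Basis-free, polynomial time |
|---|---|---|---|
| Pieces of size $g$, as in [1] | $g\log d$ | $g\log d+s/g$ | $\sqrt{gs}+s/g$ † |
| Same, with the best $g$ | $\log d$ | $\sqrt{s\log d}$ | $s^{2/3}$ † |
| Best linear teacher | $\log d$ | $\sqrt{s\log d}$ | $\sqrt{s\log d}$ |

*Table 1. Sample complexity for $\log d\le s\ll\sqrt d$. Unmarked entries are tight up to constants. Entries marked † ignore logarithms, and the lower bound $\sqrt{gs}$ behind them is proved for low-degree tests. The last row concerns coordinate-symmetric students (Section 2).*

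### 1.2 Related works

The closest work is [1]. Recent papers compare adapter and Gram-matrix losses [5] and regard a teacher's representation as an equivalence class [6]. We know of no earlier bound on the number of samples that this invariance costs. Three other lines of theory are related.

The first proves lower bounds for learners that are invariant to rotations of their *inputs* [7, 8, 9]. We borrow its device of turning a symmetry into a prior. Our students, however, may exploit sparsity freely. Their rotation invariance concerns the *supervision*, and our main bound has to hold for every choice of that supervision.

The second is matrix sketching. Dasarathy et al. [10] recover a matrix $M$ with $n$ well-spread nonzero entries from a sketch $AMA^T$ of side about $\sqrt n$, with $A$ known exactly. This is the source of the square root in our algorithms, which also use adaptive covariance thresholding [11]. Here the sketching matrix is seen only through noise of constant strength. In our lower bound $M$ is arbitrary and the sketch has infinite precision, so counting equations does not suffice.

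The third gives low-degree barriers [12] for sparse PCA [13], sparse CCA [14] and clustering [15]. Our threshold $\sqrt{gs}$ is a counterpart of their thresholds, and we follow the likelihood-ratio method used in [13]. In our problem the sparse components fill the whole feature space and their sum is observed.

### 1.3 Scope and limitations

Our results are theoretical and concern standard Gaussian inputs, the example that [1] gives for its design conditions. The invariance we assume acts on the whole feature vector. Convolutional adapters and adapters trained by Adam need not have it. Nonlinear teachers are covered when their features carry a small amount of noise. The low-degree bound is a theorem about polynomial tests, and is only evidence about general efficient algorithms. All other lower bounds are information-theoretic.

## 2 Background

The clean input is $x\sim\mathcal N(0,I_d)$ and its label is $\beta^Tx$, where $\beta$ has $s\le d/2$ nonzero entries. The student sees $x+\epsilon$, with independent $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$. We rescale this to the standard Gaussian vector
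$$z=\rho(x+\epsilon),\qquad \rho=(1+\sigma^2)^{-1/2}.$$
The $N\ge1$ training samples form the columns of $X,Z\in\mathbb R^{d\times N}$, and $y=X^T\beta$.

A *linear teacher* supplies features $H=WX$, where $W\in\mathbb R^{m\times d}$ has $\beta$ in its row space. The matrix $W$ may be a product of any number of layers. The teacher of [1, Theorem 3] is the *$g$-pooled teacher*. The support of $\beta$ is split into $k=s/g$ sets $S_1,\dots,S_k$ of size $g$, unknown to the student. Row $i$ of $W$ is the restriction $w_i$ of $\beta$ to $S_i$.

A *student* is a possibly randomized map from $(Z,y,H)$ to a predictor $z\mapsto\rho\hat\beta^Tz$. Its test error is
$$\mathbb E(\rho\hat\beta^Tz-\beta^Tx)^2=\frac{\sigma^2\|\beta\|^2+\|\hat\beta-\beta\|^2}{1+\sigma^2}.\tag{1}$$
Nonlinear predictors gain nothing, since projecting them onto the linear functions of $z$ cannot increase the test error.

Fix $\delta\in(0,1/5]$. The student *succeeds* if $\|\hat\beta-\beta\|^2\le\delta\|\beta\|^2$ with probability at least $2/3$. By (1), this means a test error within a factor $1+\delta/\sigma^2$ of the optimum. A constant-factor guarantee such as that of [1] therefore implies success once $\sigma$ is small enough. Constants $c,C>0$ may depend on $\sigma$ and $\delta$ only.

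> **Two properties of students.**
> - A student is *basis-free* if replacing $H$ by $RH$, for any orthogonal $R$, does not change the law of $\hat\beta$. Equivalently, it uses $H$ only through the Gram matrix $G=H^TH$.
> - A student is *coordinate-symmetric* if replacing $Z$ by $\Sigma Z$, for any signed permutation matrix $\Sigma$, turns the law of $\hat\beta$ into that of $\Sigma\hat\beta$.

For example, let $\phi(Z)$ be the student's features, and train with the label loss plus $\lambda\|H-A\phi(Z)\|_F^2$. Suppose the adapter $A$ starts at zero or with i.i.d. centered Gaussian entries, and is updated by SGD with weight decay. The map $(H,A)\mapsto(RH,RA)$ carries trajectories to trajectories, so the student is basis-free. This holds for every architecture of $\phi$, every penalty on it, and every training time. Coordinate symmetry holds for LASSO, and for fully connected networks trained by SGD from i.i.d. symmetric weights.

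## 3 Message I: Do not decompose too finely

We begin with the teachers of [1].

> **Message I.** Hiding the teacher's basis costs a constant number of samples per piece. Finer decomposition helps only down to pieces of size about $\sqrt{s/\log d}$.

**Theorem 1.** *Consider the least $N$ for which some student succeeds on every $g$-pooled teacher.*

*(a) Among all students, it is $\Theta(g\log(ed/g))$, attained in polynomial time.*

*(b) Among basis-free students, it is $\Theta(g\log(ed/g)+s/g)$.*

*Proof.* Given in Section S2.

**Interpreting the theorem.** Part (a) is the baseline. It lowers the $g^2$ of [1] to the usual rate for one $g$-sparse regression [16].

Part (b) reverses the advice of [1]. At $g=1$ a basis-free student needs $\Omega(s)$ samples. This is within a logarithm of having no teacher, which is the case $g=s$. The reason is that flipping the sign of a piece leaves $G$ unchanged, so the $s/g$ signs must be read from the labels. Ignoring divisibility, the two terms balance at $g\asymp\sqrt{s/\log d}$, where $N\asymp\sqrt{s\log d}$.

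## 4 Message II: No teacher beats the square root

A teacher could use many more neurons than the pooled one, with dense weights on widely different scales. We show that none of this helps.

> **Message II.** A basis-free student needs about $\sqrt s$ samples from any linear teacher.
> - Section 4.1: The Gram matrix of $N$ samples reveals $O(N^2)$ bits about the noisy inputs.
> - Section 4.2: This limits every decomposition of the target.

### 4.1 The information in a Gram matrix

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $d,N,\sigma$, every $\beta\in\mathbb R^d$ and every positive semidefinite $M\in\mathbb R^{d\times d}$,*
$$I\big(Z\,;\,X^T\beta,\ X^TMX\big)\le C_0N^2\log(2+\sigma^{-2}).$$

*Proof.* Given in Section S3.

The Gram matrix is observed exactly, and one exact real function of $X$ can in general reveal all of $X$. The theorem shows that quadratic functions of this form behave as if each entry had a bounded number of digits. The bound does not depend on the rank or the spectrum of $M$.

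### 4.2 The barrier

Call $\beta$ *flat* if its $s$ nonzero entries are $\pm s^{-1/2}$.

**Theorem 3.**

*(a) Fix a flat $\beta$ and any linear teacher. If a coordinate-symmetric student succeeds on this instance, then $N\ge c\log(ed/s)$. If the student is also basis-free, then*
$$N\ge c\sqrt{s\log(ed/s)}.$$

*(b) For each flat $\beta$, let $\varphi_\beta:\mathbb R^d\to\mathbb R^m$ be any measurable map with $\mathbb E\|\varphi_\beta(x)\|^2\le m$. Let the features be $\varphi_\beta(x)$ plus independent $\mathcal N(0,\eta^2I_m)$ noise. If a basis-free student succeeds for every flat $\beta$, then*
$$N\ge c\sqrt{\frac{s\log(ed/s)}{\log(2+m/\eta^2)}}.$$

*Proof.* Given in Section S3.

**Interpreting the theorem.** In (a), the teacher and the student may be designed together for the one target $\beta$. Some condition like coordinate symmetry is necessary. Without it the teacher could encode a flat $\beta$ in the overall scale of $W$, and one sample would reveal it. Part (b) needs no coordinate symmetry and allows any nonlinear network. For polynomial width and inverse-polynomial noise it loses only a factor $O(\sqrt{\log d})$.

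## 5 Message III: Let the pieces overlap

The best pooled teacher meets the barrier, but the student in Theorem 1(b) uses exhaustive search. We now ask for an efficient student.

> **Message III.** For an efficient basis-free student, the pieces should share coordinates.
> - Section 5.1: With disjoint pieces we reach about $s^{2/3}$ samples, and low-degree tests indicate that this is the limit.
> - Section 5.2: With overlapping pieces we reach $\sqrt{s\log d}$.

### 5.1 Disjoint pieces

Define two laws on $N$ pairs $(z,h)\in\mathbb R^d\times\mathbb R^k$. Under $\mathbb Q$, all coordinates are independent standard Gaussians. Under $\mathbb P$, draw $B\in\mathbb R^{k\times d}$ uniformly among matrices whose rows have disjoint supports of size $g$ and nonzero entries $\pm g^{-1/2}$. Independently draw $R$ uniformly among orthogonal matrices with $R\mathbf1=\mathbf1$. Then set $h=RBx$ in every sample.

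Under $\mathbb P$ we thus see a rotated $g$-pooled teacher with labels $\mathbf1^Th$. A basis-free student that succeeds on all $g$-pooled teachers separates $\mathbb P$ from $\mathbb Q$ with constant advantage: check on $C$ fresh samples whether its predictions correlate with the labels.

**Theorem 4.**

*(a) A polynomial-time basis-free student succeeds on every $g$-pooled teacher when*
$$N\ge C\big(\sqrt{gs\log d}+g\log d+s/g\big).$$

*(b) Suppose $d\ge s^2$ and $(N+D)\sqrt D\le c\sqrt{gs}$. Then every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\frac{s}{\sqrt d}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

*Proof.* Given in Section S4.

The computational term $\sqrt{gs}$ and the statistical term $s/g$ balance at $g=s^{1/3}$, where both equal $s^{2/3}$.

### 5.2 Overlapping pieces

**Theorem 5.** *Every $s$-sparse $\beta$ has a linear teacher with $s$ neurons, each of the form $\pm x_j$ or $\pm x_j\pm x_l$, with the following property. One polynomial-time, basis-free, coordinate-symmetric student succeeds on all these teachers when*
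$$N\ge C\big(\sqrt{s\log d}+\log d\big).$$

*Proof.* Given in Section S4.

**Interpreting the theorem.** For all $s\le d^{0.99}$, Theorems 3(a) and 5 match up to a constant. The teacher has the same width as the $g=1$ teacher of [1]. Giving its neurons a second input lowers the sample complexity from $\Theta(s+\log d)$ to $\Theta(\sqrt{s\log d}+\log d)$. A neuron with two inputs records their relative sign in $W^TW$, which no rotation changes. Chaining these neurons leaves only $O(\log d)$ numbers to be learned from the labels.

## 6 Conclusion

The $s$-independent guarantee of [1] relies on access to the teacher's basis. Without that access the optimal dependence on $s$ is a square root, the finest decomposition is nearly worthless, and overlapping pieces let an efficient student reach the optimum. Three questions remain open: closing a factor $\sqrt{\log d}$ when $s$ is proportional to $d$, basing Theorem 4(b) on a reduction, and extending Theorem 2 to noiseless ReLU features.

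---

# Supplementary Materials

## S1 Notations and conventions

We write $L=\log(ed)$, and $P_U$ for the orthogonal projection onto a subspace $U$. The constant $\theta>0$ is chosen small in terms of $\delta$. Put $\iota=\frac12\log(1+\sigma^{-2})$. For any fixed subspace $U$, parameter $v$, data $\mathcal D$ and reference law $\nu$,
$$I(Z;P_UX)=N\iota\dim U,\qquad I(v;\mathcal D)\le\mathbb E_v\,\mathrm{KL}\big(\mathrm{Law}(\mathcal D\mid v)\,\|\,\nu\big).\tag{2}$$

Call a $k\times d$ matrix *admissible* if its rows are $g$-sparse unit vectors with disjoint supports. For a pooled teacher, let $B$ be the admissible matrix with rows $b_i=w_i/\|w_i\|$, and put $\Pi=B^TB$. Gaussian conditioning gives
$$Z=\rho\Pi X+E,\tag{3}$$
where $E$ is independent of $BX$ and has i.i.d. $\mathcal N(0,I-\rho^2\Pi)$ columns.

Given $n>k$ samples, let $P\in\mathbb R^{n\times n}$ project onto the range of $G$, which is the row space of $BX$. Then $\Pi XP=\Pi X$, and $P$ has rank $k$ almost surely. The matrices $EPE^T$ and $E(I-P)E^T$ are Wishart with scale $I-\rho^2\Pi$, with $k$ and $n-k$ degrees of freedom respectively.

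Each basis-free student below uses a constant fraction of its samples to find a subspace close to $\beta$. It then applies Lemma 4 to the remaining samples. Lemmas 3–5 are in Section S5.

## S2 Proofs for Section 3

### S2.1 Proof of Theorem 1

**Lower bound in (a).** Fix $b_2,\dots,b_k$. Let $b_1$ be uniform among the vectors with $g$ entries $\pm g^{-1/2}$ on the other $d-s+g\ge d/2$ coordinates. Take $\beta=b_1+\eta\sum_{i\ge2}b_i$, with $\eta>0$ so small that $\delta\|\beta\|^2\le1/4$.

The features $2,\dots,k$, together with the rows of $Z$ on their supports, are independent of $b_1$ and of the first feature and remaining rows. The labels are the sum of the features. By (2), the data therefore carry at most $N\iota$ nats about $b_1$. A successful student estimates $b_1$ with squared error at most $1/4$. Lemma 3 gives $N\ge cg\log(ed/g)$.

**Lower bound in (b).** It remains to show $N\ge ck$. Fix $B$, with rows of support size $g$, and take $\beta=B^Tv$ for $v$ uniform on $\{\pm k^{-1/2}\}^k$. Then $W=\operatorname{diag}(v)B$.

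Let $R_v$ be the reflection taking $v$ to $e_1$, or the identity if $v=e_1$. Put $H'=R_vBX$. We have
$$y=H'^Te_1,\qquad G=H'^TH'/k,$$
so a basis-free student can be run from $(Z,H')$ alone.

Given $v$ and $z$, a column of $H'$ has law $\mathcal N(\rho R_vBz,(1-\rho^2)I_k)$. Take as reference the law with $R_v$ replaced by $I$. Since $\|R_v-I\|_F^2\le4$, (2) gives
$$I(v;Z,H')\le\frac{4N\rho^2}{2(1-\rho^2)}=\frac{2N}{\sigma^2}.$$
On success, $\|B\hat\beta-v\|^2\le1/4$. Lemma 3 with $n=t=k$ gives $N\ge ck$.

**Upper bound in (a).** Let $u_i$ be column $i$ of $ZH^T/(\rho N)$, so that $\mathbb Eu_i=w_i$. Take $N\ge Cg\log(ed/g)$. By Lemma 5(i) and a union bound over a net and the $k\le d/g$ groups, with probability at least $0.9$,
$$\|(u_i-w_i)_T\|\le\theta\|w_i\|\quad\text{for all }i\text{ and all }|T|\le2g.$$
Let $\hat w_i$ keep the $g$ entries of $u_i$ of largest magnitude, and put $r_i=\hat w_i-w_i$. Taking $T$ to be the union of the two supports gives $\|r_i\|\le2\theta\|w_i\|$.

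Let $\hat\beta_j$ be the entry of largest magnitude among $\hat w_{1j},\dots,\hat w_{kj}$, say $\hat w_{i'j}$. If $j\in S_i$ with $i\ne i'$, then
$$|\hat\beta_j-\beta_j|\le|\hat w_{i'j}|+|\hat w_{ij}|+|r_{ij}|\le2|r_{i'j}|+|r_{ij}|.$$
Otherwise $\hat\beta_j-\beta_j=r_{i'j}$. Hence $\|\hat\beta-\beta\|^2\le5\sum_i\|r_i\|^2\le20\theta^2\|\beta\|^2$.

**Upper bound in (b).** From $n\ge k+Cg\log(ed/g)$ samples, form
$$\hat\Pi=\rho^{-2}\Big(I-\frac{Z(I-P)Z^T}{n-k}\Big).$$
By (3), $Z(I-P)Z^T=E(I-P)E^T$. Lemma 5(i) and a net show that, with probability at least $0.9$,
$$|u^T(\hat\Pi-B^TB)u|\le\theta\quad\text{for all $g$-sparse unit vectors }u.$$
The student picks any admissible $B'$ that satisfies the same inequalities. Taking $u=b_i$ gives $\|B'b_i\|^2\ge1-2\theta$ for all $i$. By Lemma 1, the row space of $B'$ is within squared distance $16\theta\|\beta\|^2$ of $\beta$. Lemma 4 finishes the proof with $Ck$ more samples. ∎

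### S2.2 Main lemma

**Lemma 1.** *Let $B,B'$ be admissible and $\gamma\le1/4$. If $\|B'b_i\|^2\ge1-\gamma$ for every row $b_i$ of $B$, then $\|B'v\|^2\ge(1-8\gamma)\|v\|^2$ for every $v$ in the row space of $B$.*

*Proof.* Put $O=BB'^T$. Let $p_{ij}$ and $q_{ij}$ be the squared norms of $b_i$ and of $b'_j$ on the intersection of their supports. Then
$$O_{ij}^2\le p_{ij}q_{ij},\qquad \sum_jp_{ij}\le1,\qquad\sum_iq_{ij}\le1.$$
Since $\sum_jp_{ij}q_{ij}\ge1-\gamma$, each $i$ has some $j$ with $q_{ij}\ge1-\gamma$. Different $i$ give different $j$, so we may relabel to make $j=i$.

Now $\sum_{i\ne j}q_{ij}\le\gamma$ for each $j$. It follows that $\sum_{j\ne i}O_{ij}^2\le\gamma$, and so $p_{ii}\ge O_{ii}^2\ge1-2\gamma$. Thus $\sum_{j\ne i}p_{ij}\le2\gamma$ for each $i$. For unit vectors $a,a'$, Cauchy–Schwarz gives
$$\Big|\sum_{i\ne j}a_iO_{ij}a'_j\Big|\le\Big(\sum_{i\ne j}a_i^2p_{ij}\Big)^{1/2}\Big(\sum_{i\ne j}a_j'^2q_{ij}\Big)^{1/2}\le\sqrt2\,\gamma.$$
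As $|O_{ii}|\ge1-2\gamma$, the least singular value of $O$ is at least $1-4\gamma$. ∎

## S3 Proofs for Section 4

### S3.1 Proof of Theorem 2

Put $G=X^TMX$ and $r=8N$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. If $M$ has rank at most $r+1$, then $(y,G)$ is a function of the projection of $X$ onto a subspace of dimension at most $r+2$, and (2) suffices.

Otherwise, rescale $M$ so that $\lambda_{r+1}=1$, and take $\tau$ from Lemma 2. The symmetric $N\times N$ matrices, with the Frobenius norm, form a Euclidean space of dimension $p=N(N+1)/2$. Let $\Gamma$ be an independent standard Gaussian vector in this space, and put $\tilde G=G+\tau\Gamma$. Since $\Gamma$ is independent of $(Z,y,G)$, the chain rule gives
$$I(Z;y,G)=I(Z;y,\tilde G)+I(Z;\Gamma\mid y,\tilde G)\le I(Z;y,\tilde G)+I(\Gamma;\tilde G\mid Z,y).\tag{4}$$

**Step 1: The added noise hides the small eigenvalues.** Let $U$ be spanned by $\beta$ and the top $r+1$ eigenvectors. The other eigenvectors contribute
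$$G_2=\sum_{j>r+1}\lambda_j\xi_j\xi_j^T$$
to $G$, where the $\xi_j$ are i.i.d. $\mathcal N(0,I_N)$. We have
$$\mathbb E\|G_2-\mathbb EG_2\|_F^2=2p\sum_{j>r+1}\lambda_j^2\le2p\tau^2.$$
The pair $(y,\tilde G)$ is a function of $(P_UX,\,G_2+\tau\Gamma)$. The chain rule, data processing and (2) give
$$I(Z;y,\tilde G)\le I(Z;P_UX)+I(G_2;G_2+\tau\Gamma)\le(r+2)N\iota+p.$$

**Step 2: The added noise costs little.** Let $Y\in\mathbb R^p$ have finite second moment and finite Fisher information $J(Y)$, the expected squared norm of its score. De Bruijn's identity and Stam's inequality [17] state that
$$\frac{d}{dt}h(Y+\sqrt t\,\Gamma)=\frac12J(Y+\sqrt t\,\Gamma)\le\frac12\Big(\frac1{J(Y)}+\frac tp\Big)^{-1},$$
where $h$ is differential entropy. Apply this to the law of $G$ given $(Z,y)$, and integrate over $t\in[0,\tau^2]$. Jensen's inequality and Lemma 2 give
$$I(\Gamma;\tilde G\mid Z,y)=h(\tilde G\mid Z,y)-h(G\mid Z,y)\le\frac p2\log\Big(1+\frac{\tau^2\,\mathbb EJ}{p}\Big)\le\frac p2\log(19+18\sigma^{-2}).$$

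Substituting both steps into (4) proves the theorem. ∎

### S3.2 Proof of Theorem 3

**(a)** Let $\Sigma$ be an independent uniform signed permutation matrix. Then $v=\Sigma\beta$ is uniform among flat vectors. By coordinate symmetry, the student run on $(\Sigma Z,y,H)$ estimates $v$ with squared error at most $1/4$, with probability at least $2/3$.

Suppose the student is basis-free, so that its data are $(\Sigma Z,y,G)$. Given $\Sigma$, their divergence from $\mathrm{Law}(Z)\otimes\mathrm{Law}(y,G)$ equals $I(Z;y,G)$. Lemma 3, (2) and Theorem 2 with $M=W^TW$ give
$$cs\log(ed/s)\le1+I(Z;y,G)\le CN^2.$$

For the logarithmic bound, give the student the larger data set $\mathcal D=(X,\Sigma Z)$. By (2), $I(\Sigma;\mathcal D)\le dN\iota$. Let $\Sigma_S$ denote the columns of $\Sigma$ indexed by $S$, and let $\mathsf H$ denote Shannon entropy. By exchangeability of the coordinates, $\mathsf H(\Sigma_S\mid\mathcal D)$ depends only on $|S|$.

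Han's inequality [17] says that the average entropy per element over subsets of a given size does not increase with the size. For $|S|=s$ it gives
$$\frac{\mathsf H(\Sigma_S\mid\mathcal D)}s\ge\frac{\mathsf H(\Sigma\mid\mathcal D)}d\ge\frac{\log(2^dd!)}d-N\iota\ge\log(2d)-1-N\iota.$$
Take $S$ to be the support of $\beta$. Then $v$ is a function of $\Sigma_S$, whose entropy is at most $s\log(2d)$. Hence $I(v;\mathcal D)\le s(1+N\iota)$, and Lemma 3 gives $N\ge c\log(ed/s)$.

**(b)** Let $\beta$ be uniform among flat vectors. By (2), $I(\beta;Z,y)\le N\iota$.

Let $T$ be the $\min(m,N)\times N$ triangular factor in a QR decomposition of the noiseless feature matrix. Condition on $\beta,X,Z$. By rotation invariance of the feature noise, $G$ has the law of the Gram matrix of $T+\eta\Xi$ stacked on independent rows of pure noise, where $\Xi$ is standard Gaussian.

The matrix $T$ has between $N$ and $N^2$ entries, and $\mathbb E\|T\|_F^2\le Nm$. The capacity bound for the Gaussian channel gives
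$$I(\beta;G\mid Z,y)\le I(T;T+\eta\Xi)\le\tfrac12N^2\log(1+m/\eta^2).$$
Add the two bounds and apply Lemma 3. ∎

### S3.3 Main lemma

**Lemma 2.** *Let $r=8N$ and $\lambda_{r+1}=1$. There is $\tau$ with $\tau^2\ge r+\sum_{j>r+1}\lambda_j^2$ such that the law of $G$ given $(Z,y)$ almost surely has a density, whose Fisher information $J$ satisfies*
$$\mathbb EJ\le9(1+\sigma^{-2})N^2/\tau^2.$$

*Proof.* We build a vector field that translates $G$ while keeping $y$ fixed, and then integrate by parts as in Malliavin calculus [19].

**Step 1: Clipping the spectrum.** Let $K$ be $M$ with each eigenvalue $\lambda_j$ replaced by $\min(\lambda_j,1)$, and let $M^+$ be the pseudoinverse. Let $Q$ project onto the orthogonal complement of the vector $KM^+\beta$. Define
$$\Lambda=KQK,\qquad F=M^+\Lambda,\qquad\tau^2=\operatorname{tr}\Lambda.$$
The matrices $K$ and $M^+$ commute, and $0\preceq KM^+\preceq I$. Therefore
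$$\beta^TF=0,\qquad MF=\Lambda,\qquad F^TF\preceq\Lambda\preceq I.\tag{5}$$
Also $\tau^2\ge\operatorname{tr}K^2-1=r+\sum_{j>r+1}\lambda_j^2$. In particular $\Lambda$ has rank at least $r$.

**Step 2: Inverse moments.** Put $A=X^T\Lambda X$. The eigenvalues of $\Lambda/\tau^2$ lie in $[0,1/r]$ and sum to one. They therefore form a convex combination of vectors with $r$ entries equal to $1/r$ and all others zero. So $A/\tau^2$ is a convex combination of matrices distributed as $\mathcal W/r$, where $\mathcal W$ is standard $N\times N$ Wishart with $r$ degrees of freedom. By [18],
$$\mathbb E\operatorname{tr}\mathcal W^{-2}=\frac{N(r-1)}{(r-N)(r-N-1)(r-N-3)}\le\frac{8N}{r^2}.$$
The function $\operatorname{tr}A^{-2}$ is convex, and $(\operatorname{tr}A^{-1})^2\le N\operatorname{tr}A^{-2}$. Hence
$$\mathbb E\operatorname{tr}A^{-2}\le8N/\tau^4,\qquad\mathbb E\operatorname{tr}A^{-1}\le3N/\tau^2.\tag{6}$$

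**Step 3: The vector field.** For a symmetric $N\times N$ matrix $\Delta$, define
$$V_\Delta(X)=\tfrac12FXA^{-1}\Delta.$$
By (5), the derivative of $y$ along $V_\Delta$ is zero. The derivative of $G$ is $X^TMV_\Delta+V_\Delta^TMX=\Delta$. Moreover $4\|V_\Delta\|_F^2\le\operatorname{tr}(\Delta A^{-1}\Delta)$.

The derivative of $2V_\Delta$ in a direction $Y$ is
$$FYA^{-1}\Delta-(FXA^{-1})\,Y^T(\Lambda XA^{-1}\Delta)-(FXA^{-1}X^T\Lambda)\,YA^{-1}\Delta.$$
The maps $Y\mapsto T_1YT_2$ and $Y\mapsto T_1Y^TT_2$ have Hilbert–Schmidt norm $\|T_1\|_F\|T_2\|_F$. By (5), the squared norms of the three terms are at most
$$\tau^2\operatorname{tr}(\Delta A^{-2}\Delta),\qquad\operatorname{tr}(A^{-1})\operatorname{tr}(\Delta A^{-1}\Delta),\qquad N\operatorname{tr}(\Delta A^{-2}\Delta).$$
Let $\Delta$ run over an orthonormal basis of the symmetric matrices, so that $\sum_\Delta\Delta^2=\frac{N+1}2I\preceq NI$. Using (6) and $\tau^2\ge8N$, we obtain
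$$\sum_\Delta\mathbb E\|V_\Delta\|_F^2\le\frac{N^2}{\tau^2},\qquad
\sum_\Delta\mathbb E\|\nabla V_\Delta\|_{HS}^2\le\frac{3N}4(\tau^2+2N)\,\mathbb E\operatorname{tr}A^{-2}\le\frac{8N^2}{\tau^2}.\tag{7}$$

**Step 4: Integration by parts.** Given $(Z,y)$, the matrix $X$ is an isotropic Gaussian of variance $1-\rho^2$ on the affine space $\{X^T\beta=y\}$. The field $V_\Delta$ is tangent to this space. It is smooth outside the algebraic set $\{\det A=0\}$, which has codimension at least $r-N\ge2$ there. Thus it is smooth along almost every line in each direction. Together with (7), this puts $V_\Delta$ in the Gaussian Sobolev space $W^{1,2}$ for almost every $(Z,y)$.

Write $\mathbb E'$ for expectation given $(Z,y)$. By [19, Proposition 1.3.1], a field in $W^{1,2}$ has a Gaussian divergence $\psi_\Delta$ with
$$\mathbb E'\psi_\Delta^2\le\frac{\mathbb E'\|V_\Delta\|_F^2}{1-\rho^2}+\mathbb E'\|\nabla V_\Delta\|_{HS}^2.$$
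For every smooth compactly supported $f$, it satisfies
$$\mathbb E'[\partial_\Delta f(G)]=\mathbb E'\langle\nabla_Xf(G),V_\Delta\rangle=\mathbb E'[f(G)\psi_\Delta].$$
So the conditional law of $G$ has a density, and its score in direction $\Delta$ is $-\mathbb E'[\psi_\Delta\mid G]$. Hence $J\le\sum_\Delta\mathbb E'\psi_\Delta^2$. Take expectations, and use (7) and $1/(1-\rho^2)=1+\sigma^{-2}$. ∎

## S4 Proofs for Section 5

### S4.1 Proof of Theorem 4(a)

Take $n\ge C(k+g\sqrt{kL}+gL)$ samples, noting that $g\sqrt k=\sqrt{gs}$. Form
$$\hat\Pi=\frac{ZPZ^T-kI}{\rho^2(n-k)}.$$
By (3),
$$ZPZ^T=\rho^2\Pi XX^T\Pi+\rho\,\Pi XE^T+\rho\,EX^T\Pi+EPE^T,$$
so $\mathbb E\hat\Pi=\Pi$. Row $j$ of $\Pi X$ has i.i.d. $\mathcal N(0,\Pi_{jj})$ entries. Apply Lemma 5(i) to each entry of each of the four terms. With probability at least $0.9$, for all $j,l$,
$$|\hat\Pi_{jl}-\Pi_{jl}|\le C'\Big[\big(\Pi_{jj}^{1/2}+\Pi_{ll}^{1/2}\big)\sqrt{\frac Ln}+\frac{\sqrt{kL}+L}{n}\Big]\le\frac{\theta(\omega_j+\omega_l)}{\sqrt g}=:t_{jl},$$
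where $\omega_j=\max(\Pi_{jj},1/g)^{1/2}$.

Since $t_{jj}\le2\theta\omega_j^2$, the estimate $\hat\omega_j=\max(\hat\Pi_{jj},1/g)^{1/2}$ lies in $[\omega_j/2,2\omega_j]$. The student sets to zero every entry with
$$|\hat\Pi_{jl}|\le2\theta(\hat\omega_j+\hat\omega_l)/\sqrt g.$$
Call the result $\tilde\Pi$. The threshold lies in $[t_{jl},4t_{jl}]$. So $\tilde\Pi-\Pi$ vanishes outside the blocks $S_i\times S_i$, and its entries inside them are at most $5t_{jl}$ in magnitude. As $\sum_{j\in S_i}\omega_j^2\le2$, each block has operator norm at most $10\sqrt2\,\theta\le15\theta$.

Let $U$ be spanned by the top $k$ eigenvectors of $\tilde\Pi$. By Weyl's inequality the other eigenvalues have magnitude at most $15\theta$. Since $\beta=\Pi\beta$,
$$\|(I-P_U)\beta\|\le\|(I-P_U)\tilde\Pi\beta\|+\|(\Pi-\tilde\Pi)\beta\|\le30\theta\|\beta\|.$$
Lemma 4 finishes the proof. ∎

### S4.2 Proof of Theorem 4(b)

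Let $\mathcal L=d\mathbb P/d\mathbb Q$, and let $\mathcal L_j$ be its Hermite component of degree $j$. By Cauchy–Schwarz it suffices to show that $\sum_{j=1}^D\|\mathcal L_j\|^2\le s^2/d$, with norms in $L^2(\mathbb Q)$.

Given $T=RB$, the stacked inputs and the stacked features are standard Gaussian vectors with cross-covariance $I_N\otimes\rho T$. Their likelihood ratio is the kernel of the conditional expectation operator between them. On Hermite polynomials of degree $t$, this operator acts as the $t$-th symmetric tensor power of the cross-covariance [20, Chapter 4]. Hence the odd components of $\mathcal L$ vanish. For an independent copy $T'=R'B'$,
$$\|\mathcal L_{2t}\|^2=\mathbb E\operatorname{tr}\operatorname{Sym}^t(I_N\otimes\rho^2TT'^T)=\rho^{2t}\,\mathbb E\,[u^t]\exp\Big(N\sum_{j\ge1}\frac{u^j}{j}\operatorname{tr}\big((TT'^T)^j\big)\Big),$$
where $[u^t]$ extracts a coefficient of a formal power series.

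Let $S$ be the set of columns that are nonzero in both $B$ and $B'$, and put $n=|S|$. Then $\operatorname{tr}((TT'^T)^j)=\operatorname{tr}F^j$ for the $n\times n$ matrix
$$F=B_S'^TQB_S,\qquad Q=R'^TR.$$
Put $\Theta=\max(|\operatorname{tr}F|,\|F\|_F)$. We have $|\operatorname{tr}F^j|\le\Theta^j$ for every $j\ge1$. Therefore
$$\|\mathcal L_{2t}\|^2\le\mathbb E\,[u^t](1-u\Theta)^{-N}\le\Big(\frac{e(N+t)}t\Big)^t\,\mathbb E\Theta^t.$$

Each entry of $F$ is $\pm1/g$ times an entry of $Q$, and $Q$ is independent of $B,B'$. For $k\ge2$, each entry of $Q$ has the law of $1/k+(1-1/k)\zeta$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Its $L^q$ norm is thus at most $C\sqrt{q/k}$, which also holds for $k=1$. Minkowski's inequality with $q=\max(t,2)$ gives
$$\mathbb E[\Theta^t\mid B,B']\le\Big(\frac{Cn\sqrt t}{\sqrt{gs}}\Big)^t.$$

The overlap $n$ is hypergeometric. Its $j$-th factorial moment is at most $(s^2/d)^j\le s^2/d$ for $j\ge1$. A set of size $t$ has at most $t^t$ partitions, so $\mathbb En^t\le t^ts^2/d$. Altogether, for $1\le t\le D/2$,
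$$\|\mathcal L_{2t}\|^2\le\frac{s^2}d\Big(\frac{C(N+t)\sqrt t}{\sqrt{gs}}\Big)^t\le\frac{s^2}d\,2^{-t}.$$
Summing over $t$ completes the proof. ∎

### S4.3 Proof of Theorem 5

**The teacher.** Put $\ell_0=\lceil\log_{1+\theta}(\sqrt s/\theta)\rceil$. For $0\le\ell<\ell_0$, let class $\ell$ contain the coordinates with
$$(1+\theta)^{-\ell-1}<|\beta_j|/\|\beta\|\le(1+\theta)^{-\ell}.$$
One last class contains the rest of the support. Put $t_j=\operatorname{sign}\beta_j$. For each nonempty class $\{j_1,\dots,j_q\}$, the teacher has the $q$ neurons
$$t_{j_1}x_{j_1},\qquad t_{j_{i-1}}x_{j_{i-1}}+t_{j_i}x_{j_i}\quad(2\le i\le q).$$
These $s$ neurons span all linear functions of the support coordinates. The teacher can therefore compute $\beta^Tx$ exactly.

Put $M=W^TW$. Its diagonal entries are $1$ or $2$ on the support. Its entry at two consecutive members $j,l$ of a class is $t_jt_l$, and all other entries vanish. In particular $\|M\|_{op}\le4$ and $\|M\|_F^2\le6s$.

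From $M$ one reads off each class, and its vector $\sum_{j\in\text{class}}t_je_j$ up to sign. Let $U$ be the span of these vectors, so that $\dim U\le\ell_0+1\le CL$. Round each $|\beta_j|$ up to the endpoint of its class, and discard the last class. This gives a vector of $U$ within squared distance $2\theta^2\|\beta\|^2$ of $\beta$.

**The student.** From two batches of $n\ge C(\sqrt{sL}+L)$ samples each, form
$$\hat M=\frac{Z_1(H_1^TH_2)Z_2^T}{\rho^2n^2}.$$
This uses only a block of the Gram matrix. We have $\hat M_{jl}=a_j^TMa'_l$, where $a_j=X_1Z_1^Te_j/(\rho n)$ and primes refer to the second batch.

Let $n\kappa_j$ be the squared norm of row $j$ of $Z_1$. Conditioning on this row gives
$$a_j=\kappa_je_j+\frac{\sqrt{\kappa_j}}{\rho\sqrt n}\,\zeta_j,\qquad\zeta_j\sim\mathcal N(0,I-\rho^2e_je_j^T).$$
By Lemma 5 and the Gaussian tail bound, with probability at least $0.9$ the following hold for all $j,l$:
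$$|\kappa_j-1|+|\kappa_l'-1|\le C'\sqrt{L/n},\qquad|e_j^TM\zeta'_l|+|\zeta_j^TMe_l|\le C'\sqrt L,$$
$$|\zeta_j^TM\zeta'_l|\le C'(\sqrt{sL}+L).$$
Hence $\max_{j,l}|\hat M_{jl}-M_{jl}|<1/2$, and rounding recovers $M$.

The student computes $U$ and applies Lemma 4 with $CL$ more samples. It outputs zero if the rounded matrix does not have the form above. Every step takes polynomial time and commutes with signed permutations of the input coordinates. ∎

## S5 Probability lemmas

**Lemma 3.** *Let $v$ be uniform among the vectors in $\mathbb R^n$ with $t$ nonzero entries $\pm t^{-1/2}$. Suppose an estimator based on $\mathcal D$ has $\|\hat v-v\|^2\le1/4$ with probability at least $2/3$. Then $1+I(v;\mathcal D)\ge ct\log(en/t)$.*

*Proof.* Two unit vectors in one ball of radius $1/2$ have inner product at least $1/2$. Fix a possible value $v'$ of $v$. The probability that $\langle v,v'\rangle\ge1/2$ is at most $e^{-t/8}$, by Hoeffding's inequality. It is also at most $2^t(t/n)^{t/2}$, because the supports must share at least $t/2$ elements.

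So every ball of radius $1/2$ has probability at most $p_0=\exp(-ct\log(en/t))$. Fano's inequality gives $I(v;\mathcal D)\ge\frac23\log(1/p_0)-\log2$. ∎

**Lemma 4.** *Let $U$ be a subspace with $\|\beta-P_U\beta\|^2\le\delta\|\beta\|^2/2$. From $n\ge C\dim U$ fresh samples, the estimate $\hat\beta=P_UZy/(\rho n)$ has $\|\hat\beta-\beta\|^2\le\delta\|\beta\|^2$ with probability at least $0.9$.*

*Proof.* For a unit vector $u$, the product $(u^Tz)(\beta^Tx)$ has mean $\rho u^T\beta$ and variance at most $2\|\beta\|^2$. Thus
$$\mathbb E\|\hat\beta-P_U\beta\|^2\le\frac{2\|\beta\|^2\dim U}{\rho^2n}.$$
Apply Markov's inequality and Pythagoras' theorem. ∎

**Lemma 5** (Bernstein and Hanson–Wright inequalities [21]). *For $t>0$, each of the following holds with probability at least $1-2e^{-t}$.*

*(i) If $(a_i,b_i)_{i\le n}$ are i.i.d. centered Gaussian pairs with variances at most one, then*
$$\Big|\sum_i(a_ib_i-\mathbb Ea_ib_i)\Big|\le C(\sqrt{nt}+t).$$

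*(ii) If $\zeta,\zeta'$ are independent centered Gaussian vectors with covariances at most $I$, then*
$$|\zeta^TM\zeta'|\le C(\|M\|_F\sqrt t+\|M\|_{op}\,t).$$

The nets in Section S2 are unions, over all supports of size $q\in\{g,2g\}$, of $1/4$-nets of the unit sphere. They have at most $(9ed/q)^q$ points, and they control linear and quadratic forms on all $q$-sparse unit vectors up to a factor of two [21].
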